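# Characterization of linear convergence of Riemannian gradient descent without curvature bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether linear convergence of Riemannian gradient descent forces weak-strong-convexity on an arbitrary complete manifold. For a $\gamma$-smooth objective and step size $\eta$, we prove that it does once the contraction rate exceeds $5(\gamma\eta)^{3/2}$. The exponent $3/2$ is optimal. We also determine the order of the threshold under a lower curvature bound.

*Keywords:* Riemannian gradient descent; Linear convergence; Geodesic weak-strong-convexity; Sectional curvature.

## 1. Introduction

Weak-strong-convexity compares every point only with the minimizer, yet it is enough for gradient descent to contract the distance to that minimizer [Bu and Mesbahi (2020)]. Its geodesic version holds, for instance, in the symmetric eigenvalue problem [Alimisis and Vandereycken (2022)].

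Alimisis (2024) proved a converse: if every step multiplies the squared distance to the minimizer by at most $1-c$, for some $c>0$, then the objective is weak-strongly-convex. On a manifold, this theorem needs an upper bound $k_{\max}$ on the sectional curvatures. If $k_{\max}>0$, it applies only within distance $\pi/(4\sqrt{k_{\max}})$ of the minimizer. That work proposes to study other algorithms by rewriting them as gradient descent in a suitable metric. Such a metric comes with no control of its curvature, which suggests the following question:

> If nothing is known about the geometry, does contraction of Riemannian gradient descent still imply weak-strong-convexity, in the metric that the algorithm uses?

Other converse results do not answer it. Convergence in function values is tied to the Polyak–Łojasiewicz inequality [Abbaszadehpeivasti et al. (2023)]. For $C^2$ functions, this inequality is equivalent to several convexity-like conditions, but only near the minimizers [Rebjock and Boumal (2023)]. Globally, for $C^\infty$ functions on contractible manifolds, it yields geodesic convexity in a *different* metric [Boumal et al. (2026)]. In the forward direction, there are curvature-free rates for the gradient norm [Cai et al. (2023)] and curvature-dependent bounds on the distances of the iterates [Martínez-Rubio et al. (2024)].

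We show that the answer depends on how $c$ compares with the normalized step size $h=\gamma\eta$.

- If $c>5h^{3/2}$, the answer is positive on every complete manifold, at any distance from the minimizer and across the cut locus (Theorem 6).
- On a surface of arbitrarily small curvature, gradient descent can contract at a rate of order $h^{3/2}$ for *all* small step sizes, although weak-strong-convexity fails (Theorem 8).
- Under a *lower* curvature bound, the threshold has order $h^2\min\{\zeta,h^{-1/2}\}$, where $\zeta$ is the usual distortion constant (Theorems 10 and 11).

We also remove curvature from the forward implication, with a step size whose dependence on the condition number is optimal (Propositions 4 and 14).

## 2. Basic notions and background

Let $M$ be a complete connected Riemannian manifold, $x^*\in M$ and $r(x):=\operatorname{dist}(x,x^*)$. Let $E=\{r<R\}$ with $0<R\le\infty$. This ball need not be geodesically convex. The objective $f:E\to\mathbb R$ is $C^1$ and minimized at $x^*$, and we write $V:=\operatorname{grad}f$.

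By $\log_x(x^*)$ we mean the initial velocity of a minimizing geodesic $[0,1]\to M$ from $x$ to $x^*$. If there are several, statements refer to every choice. In all our counterexamples there is only one.

**Definition 1.** The function $f$ is *weak-strongly-convex* with parameters $a,\mu>0$ if, for all $x\in E$,
$$f(x)-f(x^*)\le \frac1a\langle V(x),-\log_x(x^*)\rangle-\frac\mu2 r(x)^2 .$$

**Definition 2.** The function $f$ is *$\gamma$-smooth* if $\|V(y)-\Gamma V(x)\|\le\gamma\ell$ for every geodesic segment in $E$ of length $\ell$ from $x$ to $y$. Here $\Gamma$ is parallel transport along the segment.

From now on $f$ is $\gamma$-smooth. Following a minimizing geodesic from $x^*$ gives
$$\|V(x)\|\le\gamma r(x),\qquad f(x)-f(x^*)\le\frac\gamma2r(x)^2. \tag{1}$$

For $x\neq x^*$, define the radial derivative of $f$ and its normalized infimum:
$$u(x):=\frac{\langle V(x),-\log_x(x^*)\rangle}{r(x)},\qquad \nu:=\inf_{E\setminus\{x^*\}}\frac ur\le\gamma .$$
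Definition 1 implies $\nu\ge a\mu/2$. Conversely, if $\nu>0$, then (1) shows that Definition 1 holds with $\mu=\gamma$ and any $0<a\le\nu/\gamma$. Hence **$f$ is weak-strongly-convex if and only if $\nu>0$.**

A step of gradient descent is $\tilde x:=\exp_x(-\eta V(x))$, and we always write $h:=\gamma\eta$. The contraction rate is
$$c(\eta):=1-\sup_{x\in E\setminus\{x^*\}}\frac{r(\tilde x)^2}{r(x)^2}.$$
By (1), a step has length at most $h\,r(x)$, so $c(\eta)\le2h$.

**Lemma 3.** Let $h\le1/2$, $x\in E\setminus\{x^*\}$ and $y(t)=\exp_x(-tV(x))$ for $t\in[0,\eta]$. As long as $y$ stays in $E$, for almost every $t$,
$$\frac{d}{dt}r(y)\le-u(y)+\gamma t\|V(x)\|\le -u(y)+2\gamma^2t\,r(y). \tag{2}$$
If the whole step lies in $E$, then
$$\log\frac{r(\tilde x)}{r(x)}\le-\int_0^\eta\frac ur(y(t))\,dt+h^2. \tag{3}$$

*Proof.* The vector $-\dot y$ is the parallel transport of $V(x)$, so
$$\|\dot y+V(y)\|\le\gamma t\|V(x)\|. \tag{4}$$
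Moreover $r(y)\ge r(x)/2>0$. The function $r\circ y$ is Lipschitz, and the first variation formula bounds its derivative by $\langle\dot y,-\log_y(x^*)\rangle/r(y)$. Together with (4) and (1), this gives (2). Dividing by $r(y)$ and integrating gives (3). ∎

The forward implication uses, as in [Alimisis (2024)], the inequality
$$f(x)-f(x^*)\ge\frac1{2\gamma}\|V(x)\|^2, \tag{5}$$
which follows from smoothness when $E=M$.

**Proposition 4.** Let $f$ satisfy (5) and be weak-strongly-convex with parameters $a,\mu$. If $\eta\le\frac a{2\gamma}\sqrt{\mu/\gamma}$, then $r(\tilde x)^2\le e^{-2a\mu\eta/3}\,r(x)^2$ for all $x\in E$.

*Proof.* Away from $x^*$ we have
$$r\|V\|\ge ru\ge\frac a{2\gamma}\|V\|^2+\frac{a\mu}2r^2\ge a\sqrt{\mu/\gamma}\;r\|V\|.$$
Thus $V\ne0$ there, $a\sqrt{\mu/\gamma}\le1$ and $h\le1/2$. By (4), $\|V(x)\|\le2\|V(y)\|$. So (2) gives, along the step,
$$\frac d{dt}\frac{r^2}2\le-\frac a{2\gamma}\|V\|^2-\frac{a\mu}2r^2+2\gamma t\,r\|V\|\le\Big(\frac{4\gamma^3t^2}a-a\mu\Big)\frac{r^2}2 .$$
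The bracket is at most $a\mu(t^2/\eta^2-1)\le0$. Hence the step stays in $E$, and integration finishes the proof. ∎

**Remark 1.** If the sectional curvatures are at least $k_{\min}$, put
$$\zeta(x):=\sqrt{-k_{\min}}\,r(x)\coth\big(\sqrt{-k_{\min}}\,r(x)\big)$$
when $k_{\min}<0$, and $\zeta:=1$ otherwise. Alimisis (2024) obtains contraction for $\eta\le a/(\zeta\gamma)$. Proposition 4 caps the factor $\zeta$ at $2\sqrt{\gamma/\mu}$. Appendix C shows that this cap has the right order.

## 3. Main result

Without curvature bounds, no triangle comparison is available. We use instead the flow $\varphi_s$ of $-V$, whose distortion is controlled by $\gamma$ alone. The next lemma is a form of the standard Grönwall estimate on manifolds [Kunzinger et al. (2006)].

**Lemma 5.** Let $\alpha:[0,1]\to E$ and $\tau:[0,1]\to[0,\infty)$ be $C^1$, with $e^{\gamma\tau(t)}r(\alpha(t))<R$ for all $t$. Then
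$$\operatorname{dist}\big(\varphi_{\tau(0)}(\alpha(0)),\varphi_{\tau(1)}(\alpha(1))\big)\le\int_0^1e^{\gamma\tau}\,\|\dot\alpha-\dot\tau\,V(\alpha)\|\,dt .$$

*Proof.* The field $V$ is locally Lipschitz, and (1) gives $r(\varphi_s(p))\le e^{\gamma s}r(p)$. Since closed balls are compact, all the trajectories involved exist in $E$.

Two nearby trajectories are joined at each time by a short geodesic in $E$. By the first variation formula and Definition 2, their distance $d$ satisfies $\dot d\le\gamma d$. So $\varphi_s$ is locally $e^{\gamma s}$-Lipschitz.

Now write
$$\varphi_{\tau(t+\delta)}(\alpha(t+\delta))=\varphi_{\tau(t)}\big(\varphi_{\tau(t+\delta)-\tau(t)}(\alpha(t+\delta))\big).$$
The inner curve has velocity $\dot\alpha-\dot\tau V(\alpha)$ at $\delta=0$. Hence the speed of the Lipschitz curve $t\mapsto\varphi_{\tau(t)}(\alpha(t))$ is at most the integrand. ∎

> **Theorem 6.** Let $M$ be any complete Riemannian manifold and $f:E\to\mathbb R$ be $\gamma$-smooth. Assume that
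> $$r(\tilde x)^2\le(1-c)\,r(x)^2\quad\text{for all }x\in E,$$
> with $5h^{3/2}<c\le1$. Then
> $$\nu\ge\frac{c-5h^{3/2}}{2\eta}.$$
> In particular, $f$ is weak-strongly-convex with
> $$a=\frac{c-5h^{3/2}}{2\gamma\eta},\qquad\mu=\gamma .$$

*Proof.* Since $c\le2h$, we have $h<4/25$. Set
$$\lambda:=\sqrt{h/2},\qquad A:=\frac{e^h-1}h ,$$
so that $h\le\lambda<1$. Fix $x\ne x^*$ and write
$$r=r(x),\qquad m:=\frac{\eta\, u(x)}{r},\qquad \sigma(t):=\exp_x(t\log_x(x^*)).$$
We must show that $2m\ge c-5h^{3/2}$.

We will apply the contraction at the point $y:=\sigma(\lambda)$, for which $r(y)=(1-\lambda)r$. If $m$ were too small, the route $x\to\varphi_\eta(y)\to\tilde y\to x^*$ would be shorter than $\sigma$.

*From $x$ to $\varphi_\eta(y)$.* Take $\alpha(t)=\sigma(\lambda t)$ and $\tau(t)=\eta t$ in Lemma 5. This is allowed because $e^{ht}(1-\lambda t)r\le r$. We have $\|\dot\alpha\|=\lambda r$ and $\eta\|V(\alpha)\|\le hr$. Smoothness along $\alpha$ gives
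$$-\eta\langle\dot\alpha,V(\alpha)\rangle\le(\lambda m+h\lambda^2t)\,r^2 .$$
Therefore
$$\|\dot\alpha-\eta V(\alpha)\|^2\le(\lambda^2+2\lambda m+2h\lambda^2t+h^2)\,r^2 .$$
Using $\|v\|\le(\lambda^2r^2+\|v\|^2)/(2\lambda r)$ and $h^2/(2\lambda)=h\lambda$, we get
$$\|\dot\alpha-\eta V(\alpha)\|\le\big(\lambda(1+ht)+m+h\lambda\big)\,r .$$
Since $\int_0^1e^{ht}dt=A$ and $\int_0^1e^{ht}(1+ht)\,dt=e^h=1+Ah$, Lemma 5 yields
$$\operatorname{dist}(x,\varphi_\eta(y))\le\big(\lambda+A(m+2h\lambda)\big)\,r. \tag{6}$$

*From $\varphi_\eta(y)$ to $\tilde y$.* Now take $\alpha(t)=\exp_y(-t\eta V(y))$ and $\tau(t)=\eta(1-t)$. This is allowed because
$$e^{h(1-t)}r(\alpha(t))\le e^{h(1-t)}(1+ht)(1-\lambda)r\le r .$$
By smoothness and (1), $\|\dot\alpha+\eta V(\alpha)\|\le h^2t\,r(y)$. Hence
$$\operatorname{dist}(\varphi_\eta(y),\tilde y)\le(e^h-1-h)\,r(y)\le\frac{Ah^2}2(1-\lambda)r, \tag{7}$$
where $e^h-1-h\le Ah^2/2$ follows by comparing power series. The same inequality can be rewritten as $1/A\ge1-h/2$.

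*From $\tilde y$ to $x^*$.* The hypothesis gives $r(\tilde y)\le(1-c/2)(1-\lambda)r$.

The three distances add up to at least $r$. With (6) and (7), this means
$$\frac{(1-\lambda)c}{2A}\le m+2h\lambda+(1-\lambda)\frac{h^2}2 .$$
Since $1/A\ge1-h/2$ and $c\le2h$, the left side is at least $c/2-h\lambda-(1-\lambda)h^2/2$. Also $(1-\lambda)h^2=2h\lambda\cdot\lambda(1-\lambda)\le h\lambda/2$. Consequently
$$2m\ge c-7h\lambda=c-\tfrac7{\sqrt2}\,h^{3/2}\ge c-5h^{3/2}. \qquad∎$$

**Remark 2.** If $c\ge10h^{3/2}$, then $c/4\le a\mu\eta\le c/2$, which is the same range as in the Euclidean theorem of Alimisis (2024).

The proof uses the contraction only at one point of the geodesic from $x$ to $x^*$. So contraction on a subset of $E$ that is star-shaped around $x^*$ gives the conclusion on that subset.

The theorem also applies to algorithms that only approximate gradient descent. If an update contracts at rate $c$ and lies within $\varepsilon r(x)$ of $\tilde x$, with $\varepsilon\le1$, then $c(\eta)\ge c-3\varepsilon$ by the triangle inequality.

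Theorem 6 gives a characterization, together with a gap in the possible convergence rates.

**Corollary 7.** On any complete manifold, exactly one of the following holds.

1. The function $f$ is weak-strongly-convex, and $2\nu\eta-4h^2\le c(\eta)\le2\nu\eta+5h^{3/2}$ for all $0<\eta\le\nu/(2\gamma^2)$.
2. The function $f$ is not weak-strongly-convex, and $c(\eta)\le5h^{3/2}$ for all $\eta>0$.

In particular, $f$ is weak-strongly-convex if and only if $c(\eta)>5(\gamma\eta)^{3/2}$ for some $\eta$.

*Proof.* Both upper bounds follow from Theorem 6. Let $\nu>0$ and $\eta\le\nu/(2\gamma^2)$. By (2), $r$ does not increase along a step, so the step stays in $E$. Then (3) gives $c(\eta)\ge1-e^{-s}\ge s-s^2/2$ with $s=2\nu\eta-2h^2\in[0,2h]$. This is the lower bound, and it exceeds $5h^{3/2}$ for small $\eta$. ∎

In Euclidean space, the second alternative forces $c(\eta)\le0$ [Alimisis (2024)]. On manifolds, the order $h^{3/2}$ is attained, even by one fixed problem.

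> **Theorem 8.** There are absolute constants $c_0,h_0,\gamma>0$ with the following property. For every $K_0>0$, there is a complete $C^\infty$ metric on $E=M=\mathbb R^2$, with curvature $|K|\le K_0$ and with no cut locus for $x^*=0$, in which $f(x)=\frac12x_1^2+x_2^2$
> - is $\gamma$-smooth,
> - satisfies $c(\eta)\ge c_0h^{3/2}$ whenever $0<h\le h_0$,
> - is not weak-strongly-convex.

The proof is in Appendix B. A $\gamma$-smooth function is also smooth with any larger constant. So, after adjusting $c_0$, the order $h^{3/2}$ is sharp in the whole range $0<h\le2$.

**Remark 3.** The exponent has an analytic explanation. On a surface, in the coordinates $(r,z)$ with $z=f$, the radial entry of the Hessian of $f$ is $u_r+uu_z$. So $u$ solves Burgers' equation with a bounded source. Continuous solutions of that equation are $\frac12$-Hölder and in general no better; see [Caravenna et al. (2023), Proposition 3.1 and Example 3.3] and the references there. Integrating a profile $\sqrt{|z|}$ over a step of size $h$ gives $h^{3/2}$. Our example uses a smoothed version of this known profile.

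## 4. Refinement of Theorem 6 under a lower curvature bound

In [Alimisis (2024)], lower curvature bounds serve the forward implication and upper bounds serve the converse. We now show that a lower bound also helps the converse. We need one known comparison result.

**Lemma 9.** If $M$ has sectional curvatures at least $k_{\min}$, then for all $v\in T_xM$,
$$r(\exp_xv)^2\le r(x)^2-2\langle v,\log_x(x^*)\rangle+\zeta(x)\|v\|^2 .$$

This is [Zhang and Sra (2016), Lemma 5] in the model plane of curvature $\min\{k_{\min},0\}$, combined with Toponogov's hinge theorem [Cheeger and Ebin (1975), Theorem 2.2]. The latter needs only the side from $x$ to $x^*$ to be minimizing.

> **Theorem 10.** Let $M$ have sectional curvatures at least $k_{\min}$. Let $h\le1/2$ and $c(\eta)\ge c>0$. Then every $x$ with $0<r(x)<(1-h)R$ satisfies
> $$\frac{u(x)}{r(x)}\ge\frac{c-8\zeta(x)h^2}{2\eta}.$$
> Hence, if $c>8\zeta(x)h^2$, the inequality of Definition 1 holds at $x$ with $a=(c-8\zeta(x)h^2)/(2\gamma\eta)$ and $\mu=\gamma$.

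*Proof.* This time we apply the contraction at a point whose step lands on $x$. Write $r=r(x)$ and let
$$B=\{v\in T_xM:\|v\|\le\gamma r/(1-h)\}.$$
For $v\in B$, the geodesic $\exp_x(t\eta v)$, $t\in[0,1]$, stays within distance $r/(1-h)<R$ of $x^*$. Let $\Phi(v)$ be $V(\exp_x\eta v)$ transported back to $x$ along it.

The map $\Phi$ is continuous and $\|\Phi(v)-V(x)\|\le h\|v\|$, so $\Phi(B)\subseteq B$. By Brouwer's theorem it has a fixed point $v$. The point $y=\exp_x(\eta v)$ then satisfies $\tilde y=x$.

The contraction gives $r^2\le(1-c)r(y)^2$, hence $(1+c)r^2\le r(y)^2$. We also have $\eta\|v\|\le2hr$ and $\eta\|v-V(x)\|\le2h^2r$. Lemma 9 therefore yields
$$(1+c)r^2\le r^2+2\eta r\,u(x)+4h^2r^2+4\zeta(x)h^2r^2 .$$
Since $\zeta\ge1$, the first claim follows. The second follows from (1). ∎

For example, on a manifold of nonnegative curvature with $E=M$, the condition $c>8h^2$ is enough for $h\le1/2$. In general, Theorems 6 and 10 together give the sufficient threshold $\min\{8\zeta h^2,5h^{3/2}\}$. It has the right order in the intermediate regime too. Below it, the negative gradient can even point away from the minimizer.

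> **Theorem 11.** There are absolute constants $c_1,C,\gamma>0$ with the following property. Let $h>0$ and $1\le\Lambda\le c_1h^{-1/2}$. Then there is a complete $C^\infty$ metric on $E=M=\mathbb R^2$, Euclidean outside a compact set, with $|K|\le C\Lambda^2$ and with no cut locus for $x^*=0$, in which $f(x)=\frac12x_1^2+x_2^2$
> - is $\gamma$-smooth,
> - satisfies $c(\eta)\ge\Lambda h^2$ for $\eta=h/\gamma$,
> - has $u(x_0)<0$ at a point with $r(x_0)=3/2$, where $\zeta(x_0)\le C\Lambda$.

The proof is in Appendix B.

## 5. Conclusion

Weak-strong-convexity characterizes linear convergence of gradient descent on every complete manifold, provided that the rate exceeds a threshold of order $(\gamma\eta)^{3/2}$. A lower curvature bound reduces this to order $\zeta(\gamma\eta)^2$ when that is smaller. Both orders are sharp, but we have not optimized the absolute constants.

Below the threshold, contraction does not imply weak-strong-convexity, even with two-sided curvature bounds and no cut locus. The theorem of Alimisis (2024) covers every $c>0$, so its restriction on the radius cannot simply be dropped.

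## Appendix A. A family of surfaces

Let $(r,\theta)$ be polar coordinates on $\mathbb R^2$. Let $w$ and $b>0$ be smooth on $\mathbb R^2\setminus\{0\}$, with $w=0$ and $b=r$ near the origin. The metric
$$g=dr^2+b^2(d\theta-w\,dr)^2$$
has the orthonormal frame $X=\partial_r+w\partial_\theta$, $Y=b^{-1}\partial_\theta$. We have $[X,Y]=-qY$ with $q=Xb/b+w_\theta$.

**Lemma 12.** The metric $g$ is complete, $r$ is the distance from the origin, and the origin has no cut locus. The curvature is $K=-Xq-q^2$. For a smooth $f$, the radial derivative is $u=Xf$. With $p:=Yf$, the Hessians in the frame $(X,Y)$ are
$$\operatorname{Hess}f=\begin{pmatrix}Xu&Xp\\Xp&Yp+qu\end{pmatrix},\qquad \operatorname{Hess}r=\begin{pmatrix}0&0\\0&q\end{pmatrix}. \tag{8}$$

*Proof.* The field $\operatorname{grad}r=X$ has norm one, so its integral curves are minimizing geodesics. They fill the plane and are exactly the geodesics leaving the origin. Thus $r$ is the distance and there is no cut locus. Since $r$ is proper, $g$ is complete.

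From $\nabla_XX=0$ we get $\nabla_XY=0$. Then $\nabla_YX=-[X,Y]=qY$ and $\nabla_YY=-qX$. The formulas follow. ∎

For Theorems 8 and 11 we fix
$$b=r,\qquad f=\tfrac12x_1^2+x_2^2=\tfrac12r^2(1+\sin^2\theta).$$
The Euclidean radial derivative is $u_0=r(1+\sin^2\theta)\ge r$. On the box
$$Q=\{1\le r\le2,\ \pi/12\le\theta\le5\pi/12\}$$
we have $p=\frac r2\sin2\theta\ge\frac14$, so $(r,z)$ with $z=f$ are coordinates on $Q$. Subscripts $r$ and $z$ will refer to these coordinates. Let $x_0$ be the point $r=3/2$, $\theta=\pi/4$, and let $z_0=f(x_0)$.

We can prescribe the radial derivative freely. If $u$ is smooth and equals $u_0$ outside a compact subset of the interior of $Q$, then $w=(u-u_0)/f_\theta$, extended by zero, gives $Xf=u$.

**Lemma 13.** Suppose that $|u|,|u_r|,|uu_z|\le B$ on $Q$. Then $f$ is $\gamma$-smooth, with $\gamma\ge2$ depending only on $B$. If $h\le1/4$ and $s>0$, every step $y:[0,\eta]\to\mathbb R^2$ spends time at most $100s$ in $Q\cap\{|z-z_0|\le s\}$.

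*Proof.* On $Q$ we have $X=\partial_r+u\partial_z$ and $Y=p\,\partial_z$, where $p$ does not depend on the choice of $u$. Hence
$$q=u_z-X\log p. \tag{9}$$
The entries of $\operatorname{Hess}f$ in (8) become
$$u_r+uu_z,\qquad p_r+up_z,\qquad pp_z+uu_z-u\,X\log p,$$
and they are bounded in terms of $B$. Outside $Q$ the metric is Euclidean. This proves smoothness.

Suppose that the step from $x$ meets $Q$, where $\|V\|\ge1/4$. By (4), $\|V(x)\|\ge1/5$. Again by (4), along the whole step,
$$\frac d{dt}f(y)\le-(1-h)\|V(x)\|^2\le-\frac3{100}.$$
So $f(y)$ crosses an interval of length $2s$ in time less than $100s$. ∎

## Appendix B. Missing proofs from Sections 3 and 4

Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that is supported in the interior of $Q$ and equals $1$ on an open neighborhood $U$ of $x_0$.

### B.1 Proof of Theorem 8

*One box.* For $0<\delta\le1$, define on $Q$
$$W=\sqrt{\delta^4+(z-z_0)^2},\qquad u=\sqrt{(1-\chi)^2u_0^2+\chi^2W}.$$
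This function is smooth and positive, and $u(x_0)=\delta$.

The bounds of Lemma 13 hold uniformly in $\delta$. Indeed, $u$ is the norm of the vector $\big((1-\chi)u_0,\chi\sqrt W\big)$. This vector and its $r$-derivative are bounded, because $W$ depends only on $z$. Also $2uu_z=(u^2)_z$ is bounded, because $|W_z|\le1$. So $f$ is $\gamma$-smooth with an absolute constant $\gamma$.

On $Q$ we have $u\ge\min\{u_0,\sqrt W\}/\sqrt2$ and $r\le2$, which gives
$$\frac ur\ge\frac13\min\{1,|z-z_0|^{1/2}\}.$$
Outside $Q$ we have $u/r\ge1$.

Let $\eta\le(200\gamma^2)^{-2}$, so that $h\le1/4$. Apply Lemma 13 with $s=\eta/200$. Every step spends at least half of its time where $u/r\ge\frac13\sqrt{\eta/200}$, and $u>0$ for the rest. By (3),
$$\log\frac{r(\tilde x)}{r(x)}\le-\frac{\eta^{3/2}}{100}+\gamma^2\eta^2\le-\frac{\eta^{3/2}}{200}. \tag{10}$$

*Infinitely many boxes.* Let $w_j$ be the function $w$ just constructed, for $\delta=1/j$. Let $K_j<\infty$ bound the absolute curvature of the corresponding metric. Choose $R_j\ge1$ with $R_{j+1}\ge4R_j$ and $K_j/R_j^2\le K_0$, and set
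$$w(x)=\sum_{j\ge1}R_j^{-1}w_j(x/R_j).$$

On the annulus $R_j/2<r<4R_j$, the resulting metric and $f$ are copies of those of the $j$-th model, both multiplied by $R_j^2$. This rescaling preserves the norm of the Hessian, the ratio $u/r$ and the gradient steps. It divides the curvature by $R_j^2$. Outside the boxes $R_jQ$ the metric is Euclidean. Hence $f$ is $\gamma$-smooth and $|K|\le K_0$.

Along a step with $h\le1/4$, the function $r$ varies by a factor of at most $5/3$. So a step that meets $R_jQ$ stays in the $j$-th annulus and satisfies (10). A step that meets no box has $u/r\ge1$ throughout and also satisfies (10). Therefore
$$c(\eta)\ge1-e^{-\eta^{3/2}/100}\ge\frac{\eta^{3/2}}{200}=\frac{h^{3/2}}{200\,\gamma^{3/2}}.$$

Finally, $u/r=2/(3j)$ at the point $R_jx_0$. So $\nu=0$, and $f$ is not weak-strongly-convex. ∎

### B.2 Proof of Theorem 11

Fix smooth functions $\chi_1$ and $\beta$ with values in $[0,1]$ and compact supports in $U$ and $(-1,1)$ respectively, such that $\chi_1(x_0)=\beta(0)=1$. For $0<\varepsilon^2\le\delta\le\varepsilon\le1$, define on $Q$
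$$u=(1-\chi)u_0+\varepsilon\chi-2\varepsilon\chi_1\,\beta\Big(\frac{z-z_0}\delta\Big).$$
Then $u(x_0)=-\varepsilon<0$.

*Smoothness and curvature.* Outside the support of $\chi_1$, the derivatives of $u$ up to order two are bounded by absolute constants. On $U$ we have $\partial_r^i\partial_z^ju=O(\varepsilon\delta^{-j})$ for $i+j\le2$. Since $\varepsilon^2\le\delta$, the product $uu_z$ is bounded. Lemma 13 then gives an absolute smoothness constant $\gamma$.

Because $u$ and $Xu$ are bounded, so are $X\log p$ and $XX\log p$. By (9),
$$q=O(\varepsilon/\delta),\qquad Xq=u_{zr}+uu_{zz}-XX\log p=O(\varepsilon^2/\delta^2).$$
Hence $K=O(\varepsilon^2/\delta^2)$.

*Parameters.* Given $h$ and $\Lambda$, set
$$\eta=h/\gamma,\qquad\delta=\eta/600,\qquad\varepsilon=8\gamma^2\Lambda\eta,\qquad c_1=(38400\,\gamma^3)^{-1/2}.$$
The assumption $1\le\Lambda\le c_1h^{-1/2}$ gives $\varepsilon^2\le\delta\le\varepsilon\le1$, as well as $h\le1/4$ and $\Lambda h^2\le1/2$. Since $\varepsilon/\delta=4800\gamma^2\Lambda$, we have $K=O(\Lambda^2)$ and $\zeta(x_0)=O(\Lambda)$.

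*Contraction.* Let $S=Q\cap\{|z-z_0|\le\delta\}$. We have $u/r\ge-\varepsilon$ on $S$ and $u/r\ge\varepsilon/2$ elsewhere. By Lemma 13, a step spends time at most $\eta/6$ in $S$. Thus
$$\int_0^\eta\frac ur\,dt\ge\frac{5\eta}6\cdot\frac\varepsilon2-\frac\eta6\,\varepsilon=\frac{\varepsilon\eta}4=2\Lambda h^2 .$$
By (3), $\log(r(\tilde x)/r(x))\le-\Lambda h^2$. So $c(\eta)\ge1-e^{-2\Lambda h^2}\ge\Lambda h^2$. ∎

## Appendix C. Application to the step size in Proposition 4

The same surfaces show that the factor $\min\{\zeta,\sqrt{\gamma/\mu}\}$ in Remark 1 has the right order, already for $a=1$.

> **Proposition 14.** There are absolute constants $C,\gamma$ with the following property. For $0<\mu\le1$ and $1\le\Lambda\le\mu^{-1/2}$, there is a complete surface with $|K|\le C\Lambda^2$ that carries a $\gamma$-smooth weak-strongly-convex function with parameters $(1,\mu)$. At some point with $r(x)=1$, we have $r(\tilde x)>r(x)$ whenever $128/\Lambda<\eta\le1/16$.

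*Proof.* Put $\omega=\sqrt\mu$ and
$$f=\tfrac12r^2F(\theta),\qquad F=\omega^2+(1-\omega^2)\sin^2\theta .$$
Fix a smooth $\Psi$ with compact support in $(-\frac12,\frac12)\times(0,1)$, such that $\Psi(s,t)=s$ on the square $|s|\le\frac14$, $|t-\frac12|\le\frac14$. In Lemma 12 take
$$w=0,\qquad b=re^\psi,\qquad\psi=\Psi\big(\Lambda(r-1),\theta/\omega\big).$$
Then $ru=2f$ and $f\ge\mu r^2/2$, so Definition 1 holds with $a=1$.

We have $u=rF$, $p=\frac12re^{-\psi}F'$ and $q=1/r+\partial_r\psi$. On the support of $\psi$,
$$F=O(\omega^2),\quad F'=O(\omega),\quad F''=O(1),\quad\partial_r\psi=O(\Lambda),\quad\partial_\theta\psi=O(1/\omega).$$
Since $\Lambda\omega\le1$, all entries of $\operatorname{Hess}f$ in (8) are $O(1)$. Also $K=O(\Lambda^2)$.

We may assume $\omega\le1/16$, since otherwise the range of $\eta$ is empty. Let $x$ be the point $r=1$, $\theta=\omega/2$, and let $v=\|V(x)\|$. Then $u(x)\le2\omega^2$ and $\omega/4\le v\le2\omega$.

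A step with $\eta\le1/16$ has length at most $\omega/8$. In the region corresponding to the square we have $b>1/2$, so the step stays in that region, where $q\ge\Lambda$. By (8), along the step,
$$\ddot r=q(v^2-\dot r^2)\ge\Lambda(v^2-\dot r^2),\qquad\dot r(0)=-u(x).$$
Hence $\dot r\ge v\tanh(\Lambda vt-s_0)$, where $s_0=\operatorname{artanh}(u(x)/v)\le2u(x)/v$ because $u(x)/v\le1/2$.

The integral of this lower bound over $[0,\eta]$ is positive once $\eta>2s_0/(\Lambda v)$. Finally,
$$\frac{2s_0}{\Lambda v}\le\frac{4u(x)}{\Lambda v^2}\le\frac{128}\Lambda. \qquad∎$$
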